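# From the Poisson Model of Electrophysiology to the Cable Model: Error Estimates on Two Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson–Nernst–Planck equations with capacitive, ion-permeable membranes form the *Poisson model* of cellular electrical activity. Mori reduced this model to an electroneutral model and to cable models by formal asymptotics in the Debye length $\beta$, for times of order $\beta$. We prove error estimates for the reduction and extend it to times of order one. We assume prepared initial data and smooth solutions of the reduced problems with bounded derivatives. The currents may be gated for a time of order $\beta$ and must be passive afterwards. The smooth cell geometry, the number of species, the diffusivities and the capacitance are arbitrary, once the linear charge–voltage law is replaced by a nonlinear one. The solution follows first the three-dimensional cable model and then the electroneutral diffusion equations. The error is $O(\beta^{1/4})$ uniformly in space and time, and $O(\beta^{1/2})$ in mean square for the membrane potential. For a cylinder of radius $\alpha$, with uniform background concentrations and with capacitance and currents of order $\alpha$, we obtain the one-dimensional cable equation in a single limit. The error is $O(\alpha)$ in mean square for times of order $\beta$, provided $\beta\le\alpha\ll\beta^{1/4}$.

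## 1 Introduction

Electrical signals in cells are carried by ions that drift and diffuse on the two sides of a membrane. The cable equation describes these signals by one potential on a line. Mori [1], building on [2], connected the two descriptions by matched asymptotics. Next to the membrane he found a Debye layer of width $\beta$ and a diffusion layer of width $\sqrt\beta$. Removing these layers and then shrinking the cross section gives the hierarchy
$$\text{Poisson}\ \to\ \text{electroneutral}\ \to\ \text{3D-cable}\ \to\ \text{cable}.$$
His derivation has four limitations.

- It is formal and gives no estimate on solutions.
- It covers the membrane potential time scale $t=O(\beta)$. Validity on the diffusion time scale $t=O(1)$ is conjectured in the conclusion of [1].
- The Debye layer is linearized, and the currents are treated as given functions.
- The cable equation is reached by successive limits. The outer matching is left open when the radius of curvature is of order $\sqrt\beta$.

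Nested layers of this kind had been found formally at electrodes in [3]. Song, Cao and Huang [4] formally derived nonlinear electroneutral interface conditions, and [5] treats the charging of a planar membrane asymptotically. Rigorous quasineutral limits for semiconductor models, which have no membranes, include [6, 7, 8]. Interior electroneutrality at long times is proved in [9]. Lin and Lyu [10] prove linear stability of boundary layer equilibria at blocking electrodes, uniformly in the Debye length, and a nonlinear version conditional on concentration bounds. Lee [11] studies Debye layers in a two-dimensional immersed boundary model by matched expansions. At the other end of the hierarchy, the 3D-cable model with a linear capacitor is analyzed in [12], and a cable equation is derived from an ohmic three-dimensional model in [13]. We know of no earlier error estimate that connects the Poisson model with gated membranes to these models.

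Our first aim is to justify the reduction on both time scales at once. Theorem 1 shows that every approximate solution of the electroneutral model with the expected scales is followed by solutions of the Poisson model. Their existence and their concentration bounds are part of the conclusion. Theorem 4 constructs such approximate solutions from smooth solutions of two problems that do not contain $\beta$. This confirms the conjecture of [1] for prepared data and for currents that are passive after an initial episode of activity, provided those smooth solutions exist.

Our second aim is to reach the cable equation directly. Theorem 5 does so for prepared data in a uniform cylinder of radius $\beta\le\alpha\ll\beta^{1/4}$. This range includes radii at which the diffusion layers, or even the Debye layers, fill the cell.

Both results rest on one stability estimate. It uses relative entropy, in the spirit of [14, 6], and energy estimates for time derivatives, as in [8]. The new points are a time weight that joins the two scales and a way to close the estimate without differentiating in space. The constants therefore see neither the Debye layer nor the thinness of the domain.

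## 2 Poisson Model

Let $\Omega_0\subset\mathbb R^3$ be smooth, bounded and connected. The cells form a smooth open set $\Omega^-\Subset\Omega_0$ with membrane $\Gamma=\partial\Omega^-$. Put $\Omega^+=\Omega_0\setminus\overline{\Omega^-}$, $\Omega=\Omega^-\cup\Omega^+$ and $[v]=v^--v^+$. Functions may jump across $\Gamma$, and "smooth" means smooth up to the boundary on each side. The boundary $\Sigma$ of $\Omega$ consists of the two faces $\Gamma^-,\Gamma^+$ and the wall $\partial\Omega_0$. On these we set $\varsigma=1,-1,0$ respectively, and $n$ is the outward normal.

There are $N$ species, with constant diffusivities $D_i>0$ and valences $z_i$ of both signs. Products and functions of vectors in $\mathbb R^N$ are taken componentwise, and a dot denotes summation. The fixed charge $\rho_0$ is smooth. With $t$ the diffusion time and $\tau=t/\beta$, the model is
$$\dot c=\nabla\cdot(Dc\nabla\mu),\qquad \mu=\log c+z\phi,\qquad-\beta^2\Delta\phi=\rho_0+z\cdot c\quad\text{in }\Omega,$$
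$$-Dc\,\partial_n\mu=\varsigma J,\qquad-\beta\,\partial_n\phi=\varsigma\theta[\phi]\quad\text{on }\Sigma.$$
Here $\theta>0$ is the intrinsic capacitance, called $\theta^*$ in [1]. In weak form,
$$\int_\Omega(\dot c\cdot v+Dc\nabla\mu\cdot\nabla v)+\int_\Gamma J\cdot[v]=0,\tag{2.1}$$
$$B(\phi,v):=\beta^2\int_\Omega\nabla\phi\cdot\nabla v+\beta\theta\int_\Gamma[\phi][v]=\int_\Omega(\rho_0+z\cdot c)\,v.\tag{2.2}$$
The potential is determined up to a function of time.

The fluxes depend on the membrane state $Y=(\log c^-,\log c^+,[\phi])$ and on a vector $s$ of gating variables:
$$J=G(x,t,[\mu])+I(x,\tau,Y,s),\qquad\beta\dot s=f(x,\tau,Y,s).\tag{2.3}$$
The functions $G,I,f$ are smooth and independent of $\beta$. We assume throughout:

**(A1)** The symmetric part of $\partial G/\partial[\mu]$ is positive definite.

**(A2)** $I$ and $f$ vanish for $\tau\ge\tau_1$, where $\tau_1$ is arbitrary but fixed. For bounded $Y$, $f$ is bounded uniformly in $s$.

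Ohmic leaks with Nernst potentials, together with prescribed pumps, satisfy (A1). On an interval $t\le\beta\tau_0$, *every* smooth law $J(x,\tau,Y,s)$ is admissible: take $G=[\mu]$, which is a function of $Y$, and cut off $I=J-G$ and $f$ after $\tau_0$. Hodgkin–Huxley gates stay in the unit cube, so the bound on $f$ can be arranged by a cutoff outside it.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$, and $\|v\|_{1,p}=\|v\|_p+\|\nabla v\|_p$. Constants in $\lesssim$ are independent of $\beta$ and $t$, and $\gamma>0$ is a small constant that may change.

Since $B(u,u_+)\ge0$, the form $B(u,v)+\int buv$ obeys the comparison principle when $b\ge b_0>0$. Given a bounded $\mu$, substitute $c=e^{\mu-z\phi}$ in (2.2). The charge density is strictly decreasing in $\phi$ and changes sign, so large constants are sub- and supersolutions. Hence there is a unique solution $\phi=\mathcal P_\beta(\mu)$, bounded in terms of $\|\mu\|_\infty$. By the implicit function theorem and comparison, $\mathcal P_\beta:L^\infty\to L^\infty$ is smooth. Each of its derivatives is bounded on bounded sets, uniformly in $\beta$.

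For fixed $\beta$, the Poisson model has a unique local solution, which continues as long as $\log c$ and $s$ stay bounded. See Appendix A.1.

## 3 Electroneutral Model

In the bulk, electroneutrality determines the potential $\eta(x,\mu)$ and the concentrations $C(x,\mu)$:
$$C=e^{\mu-z\eta},\qquad\rho_0+z\cdot C=0.$$
Adding a multiple of $z$ to $\mu$ leaves $C$ unchanged.

At a point of $\Gamma$, the traces $\mu^\pm$ give bulk values $C^\pm$ and a jump $V=[\eta]$. We use the classical Gouy–Chapman description of the Debye layers. Let
$$E_\pm(U)=\operatorname{sgn}(U)\Big(2\sum_iC_i^\pm(e^{-z_iU}-1+z_iU)\Big)^{1/2}.$$
These are smooth bijections of $\mathbb R$ with positive derivative. Define the membrane charge $q$ by
$$V=q/\theta+E_+^{-1}(q)-E_-^{-1}(-q).\tag{3.1}$$
Let $U^\pm(\xi)$, $\xi\ge0$, solve $U'=-E_\pm(U)$ with $U^\pm(0)=E_\pm^{-1}(\pm q)$. Then
$$-U''=z\cdot C^\pm(e^{-zU}-1),\qquad U'(0)=\varsigma q,\qquad V+[U(0)]=q/\theta.\tag{3.2}$$
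The profiles depend smoothly on $(x,\mu^-,\mu^+)$. They decay exponentially with all derivatives, locally uniformly in these parameters. The surface excess and the membrane state are
$$S^\pm=C^\pm\int_0^\infty(e^{-zU^\pm}-1)\,d\xi,\qquad Y_0=\big(\log C^--zU^-(0),\ \log C^+-zU^+(0),\ q/\theta\big).$$
By (3.2), $z\cdot S=\varsigma q$. On the wall we put $U=S=0$.

The electroneutral model is $R_0=0$, $r_0=0$, where
$$R_0(v)=\int_\Omega\big(\partial_tC(\mu)\cdot v+DC(\mu)\nabla\mu\cdot\nabla v\big)+\beta\int_\Sigma\dot S\cdot v+\int_\Gamma J_0\cdot[v],\tag{3.3}$$
$$J_0=G(x,t,[\mu])+I(x,\tau,Y_0,s),\qquad r_0=\beta\dot s-f(x,\tau,Y_0,s).$$
Linearizing at $q=0$ gives the series capacitance of [1] and its charge fractions $z_i^2C_i/\sum_jz_j^2C_j$. Nonlinear conditions of this type appear in [4].

Mori showed that such a system can be ill-posed unless the surface charges are relaxed. We therefore state our theorem for approximate solutions. Fix $T$, let $0\le t\le T_\beta\le T$, and put
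$$\lambda=\beta+t,\qquad m=1+\beta/\lambda^2,\qquad\text{so that}\quad\lambda m\lesssim1,\quad\int_0^Tm\,dt\lesssim1.$$
We write $g=\mathcal O(h)$ if $|(\lambda\partial_t)^jg|\le C_jh$ pointwise for every $j\ge0$. Let $d$ be a smooth function, positive in $\Omega$, which equals the distance to $\Sigma$ in a collar. There $x'$ denotes the nearest point of $\Sigma$. Let $\chi(d)$ be a cutoff supported in the collar and equal to one near $\Sigma$.

A family of smooth pairs $(\nu,\bar s)$, indexed by $\beta$, is **regular** if $\bar s$ is independent of time for $\tau\ge\tau_1$ and
$$\nu,\ \nabla\nu,\ \bar s=\mathcal O(1),\qquad\nabla^2\nu=\mathcal O(\beta^{-1/2}),\qquad\dot\nu=\mathcal O(m).$$
This allows a diffusion layer and a voltage change of order one in a time of order $\beta$.

A time-dependent functional $R$ is **negligible** if, for all $j$ and all time-independent $v$,
$$|(\lambda\partial_t)^jR(v)|\le C_j\int_\Omega(\sqrt\beta+e^{-\gamma d/\beta})(|v|+|\nabla v|).$$
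We have the elementary inequalities
$$\int_\Sigma|v|\lesssim\|v\|_{1,1},\qquad\int_\Omega e^{-d/L}|v|\lesssim L\|v\|_{1,1}.\tag{3.4}$$
They show that surface densities $\mathcal O(\sqrt\beta)$ and volume densities $\mathcal O(\beta\lambda^{-1}e^{-d/\sqrt\lambda})$ are negligible. So is the effect of relaxation: if $\tilde S=\mathcal O(1)$ solves $\beta^2\partial_t\tilde S=S-\tilde S$, then $\beta\partial_t(S-\tilde S)=\mathcal O(\beta)$.

To compare $(\nu,\bar s)$ with a solution of the Poisson model, set
$$\psi=\mathcal P_\beta(\nu),\qquad a=e^{\nu-z\psi},$$
$$w=\mu-\nu,\qquad u=\phi-\psi,\qquad\delta c=c-a,\qquad\delta s=s-\bar s.$$
We fix the free constant in $\phi$ by $\int_\Omega z\cdot w=0$. For a pair $(g,\sigma)$ with $\int z\cdot g=0$, define
$$\mathcal E(g,\sigma)=\|g\|^2+B(u_g,u_g)+\beta\|\sigma\|_\Gamma^2,\qquad\text{where }B(u_g,v)=\int_\Omega(z\cdot g)v.$$

Initial data consist of a positive $c\in W^{1,4}(\Omega)$ with $\int(\rho_0+z\cdot c)=0$ and a continuous $s$. A family of data is **prepared to accuracy $\varepsilon$** if, at $t=0$, the functions $w$ and $\delta s$ are uniformly bounded and
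$$\|w\|_{H^1}^2+\beta^{-1}\mathcal E(\delta c,\delta s)+\beta\,\mathcal E(\delta\dot c,\delta\dot s)\lesssim\varepsilon^2.\tag{3.5}$$
Here $\dot c$ and $\dot s$ are given by (2.1)–(2.3). This condition suppresses the initial charge relaxation on the time scale $\beta^2$, which the asymptotics of [1] also leave out.

**Theorem 1.** *Assume (A1) and (A2). Let $(\nu,\bar s)$ be a regular family on $[0,T_\beta]$ for which $R_0$ is negligible and $r_0=\mathcal O(\sqrt\beta)$. Then data prepared to accuracy $\sqrt\beta$ exist for small $\beta$. For every such family of data and all sufficiently small $\beta$, the solution of the Poisson model exists on $[0,T_\beta]$. Uniformly on this interval,*
$$\|\mu-\nu\|_{H^1}+\|c-C(\nu)\|+\|Y-Y_0(\nu)\|_\Gamma+\|s-\bar s\|_\Gamma\lesssim\beta^{1/2},\tag{3.6}$$
$$\|\mu-\nu\|_\infty+\|\phi-\eta(\nu)-\chi U(d/\beta)\|_\infty\lesssim\beta^{1/4},\tag{3.7}$$
*where $U$ is computed from the traces of $\nu$ at $x'$.*

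Since $c=e^{\mu-z\phi}$, estimate (3.7) also controls the concentrations uniformly, including inside the Debye layers. The proof occupies the next two sections.

## 4 Inner-Intermediate Matching

Let $R(v)$ be the left side of (2.1) evaluated at $(a,\psi,\bar s)$. Let $r=\beta\partial_t\bar s-f$ be the gating residual of the same triple. Equation (2.2) holds exactly for $(a,\psi)$. In particular, $R(z)=0$.

**Lemma 2.** *For every regular family and small $\beta$,*
$$\psi=\eta(\nu)+\chi U(d/\beta)+\mathcal O(h),\qquad h=\beta e^{-\gamma d/\beta}+\beta^{3/2}.\tag{4.1}$$
*Moreover, $R-R_0$ is negligible and $r-r_0=\mathcal O(\beta)$.*

*Proof.* Let $\psi_0=\eta(\nu)+\chi U(d/\beta)$, and let $C^\Sigma$ be the value of $C(\nu)$ at $x'$. Since $C(\nu)-C^\Sigma=\mathcal O(d)$, equation (3.2) gives
$$\rho_0+z\cdot e^{\nu-z\psi_0}=z\cdot C(\nu)(e^{-z\chi U}-1)=-\chi U''+\mathcal O(h).$$
Also $-\beta^2\Delta\psi_0=-\chi U''+\mathcal O(h)$. Indeed, curvature contributes $\mathcal O(\beta e^{-\gamma d/\beta})$ and the second derivatives of $\nu$ contribute $\mathcal O(\beta^{3/2})$. On $\Sigma$, (3.2) gives $\beta\partial_n\psi_0+\varsigma\theta[\psi_0]=\mathcal O(\beta)$.

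Both $\psi$ and $\psi_0$ are $\mathcal O(1)$. By the mean value theorem, $g=\psi-\psi_0$ satisfies
$$-\beta^2\Delta g+bg=\mathcal O(h),\qquad\beta\partial_ng+\varsigma\theta[g]=\mathcal O(\beta),$$
with $b=\mathcal O(1)$ and $b\ge b_0>0$. For small $\gamma$,
$$-\beta^2\Delta h+bh\ge b_0h/2,\qquad[h]=0,\qquad\beta\partial_nh=\gamma\beta.$$
Comparison gives $|g|\lesssim h$. Applying $\lambda\partial_t$ repeatedly and arguing by induction proves (4.1).

It follows that the membrane state of $(a,\psi)$ is $Y_0+\mathcal O(\beta)$, and that
$$a=C(\nu)+\chi C^\Sigma(e^{-zU}-1)+\mathcal O(h).\tag{4.2}$$
This proves the claim about $r$. It also shows that the bulk and membrane fluxes in $R$ and $R_0$ differ by a negligible amount. The time derivative of the remainder in (4.2) is $\mathcal O(h/\beta)$, which is negligible.

The time derivative $L$ of the middle term in (4.2) is $\mathcal O(\beta^{-1}e^{-\gamma d/\beta})$. Let $\mathfrak j$ be the Jacobian of the coordinates $(x',d)$, and write
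$$\mathfrak jv=v(x')+\int_0^d\partial_d(\mathfrak jv).$$
In $\int_\Omega L\cdot v$, the first term gives $\beta\int_\Sigma\dot S\cdot v$, up to an exponentially small error. By Fubini's theorem, the second is bounded by a multiple of $\int e^{-\gamma d/\beta}(|v|+|\nabla v|)$. The same holds after applying $(\lambda\partial_t)^j$. ∎

## 5 Stability of the Approximation

We treat two geometries together. The first is that of Section 2. The second is a fixed cylinder $\Omega^\pm=\mathbb T\times\omega^\pm$, where $\mathbb T$ is a circle, with the gradient
$$\nabla=(\partial_x,\alpha^{-1}\nabla_y),\qquad0<\alpha\le1,$$
used in (2.1), (2.2) and all norms. This gradient dominates the usual one, so the Sobolev, trace and Poincaré inequalities hold uniformly in $\alpha$. All constants below are independent of $\alpha$. Let $\mathbf 1$ be the indicator of $\tau\le\tau_1$. Where $\mathbf 1=1$, $\lambda$ is comparable to $\beta$ and $m$ to $\beta^{-1}$.

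**Proposition 3.** *Let $(\nu,\bar s)$ be smooth on $[0,T_\beta]$, with*
$$|\nu|+|\nabla\nu|+\lambda|\nabla\dot\nu|+|\bar s|+\beta|\partial_t\bar s|\lesssim1,\qquad|\dot\nu|+\lambda|\ddot\nu|\lesssim m,$$
$$|R(v)|+\lambda|\dot R(v)|\lesssim\varepsilon\|v\|_{H^1},\qquad|R(v)|\lesssim\varepsilon^{1/2}\|v\|_{1,4/3},\qquad\|r\|_\Gamma+\lambda\|\dot r\|_\Gamma\lesssim\varepsilon\mathbf 1.$$
*If $\beta$ and $\varepsilon\beta^{-1/4}$ are small enough, data prepared to accuracy $\varepsilon$ exist. For any such data, with the smallness depending also on their constants, the solution exists on $[0,T_\beta]$ and*
$$\|w\|_{H^1}+\|\delta c\|+\|\delta Y\|_\Gamma+\|\delta s\|_\Gamma\lesssim\varepsilon,\qquad\|w\|_\infty+\|u\|_\infty\lesssim\varepsilon\beta^{-1/4}+\varepsilon^{1/2}.\tag{5.1}$$

Here $\delta$ denotes the value at $(c,\phi,s)$ minus the value at $(a,\psi,\bar s)$.

*Proof.* The error satisfies $B(u,v)=\int(z\cdot\delta c)v$ and
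$$\int_\Omega\big(\delta\dot c\cdot v+D(c\nabla w+\delta c\,\nabla\nu)\cdot\nabla v\big)+\int_\Gamma\delta J\cdot[v]=-R(v),\qquad\beta\,\delta\dot s=\delta f-r.\tag{5.2}$$
Put $\ell=\log(c/a)=w-zu$ and $P=\dot a/a$. The bounds on $\mathcal P_\beta$ give $|P|+\lambda|\dot P|\lesssim m$. We have
$$\dot c=c(\dot\ell+P),\qquad\delta\dot c=c\dot\ell+P\,\delta c.\tag{5.3}$$
Define
$$H=\sum_i\int_\Omega(c_i\ell_i-\delta c_i)+\tfrac12B(u,u)+\tfrac\beta2\|\delta s\|_\Gamma^2,$$
$$Q=\tfrac12\sum_i\int_\Omega c_i\dot\ell_i^2+\tfrac12B(\dot u,\dot u)+\tfrac\beta2\|\delta\dot s\|_\Gamma^2.$$
By (3.5) and (5.3), $H(0)+\beta^2Q(0)\lesssim\varepsilon^2\beta$.

Let $\varepsilon_1\le1$ be a small constant, chosen below, and suppose $\varepsilon^2\ll\varepsilon_1\sqrt\beta$. We work on the maximal interval on which
$$\|w\|_\infty\le\|w(0)\|_\infty+1,\qquad\|w\|_{H^1}^2+\lambda Q\le\varepsilon_1\sqrt\beta.\tag{5.4}$$
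There $\phi=\mathcal P_\beta(\mu)$ and $\log c$ are bounded, and so is $s$, by (A2). Hence $H$ is comparable to $\mathcal E(\delta c,\delta s)$, and $|\ell|$ to $|\delta c|$. The constants below do not depend on $\varepsilon_1$.

*Step 1: static inequalities.* Write $\delta c=\hat c\,\ell$, with $\hat c$ bounded above and below by positive constants. Then
$$B(u,v)+\int(z\cdot z\hat c)\,uv=\int(z\cdot\hat cw)\,v,$$
$$B(\dot u,v)+\int(z\cdot zc)\,\dot uv=\int z\cdot(c\dot w+P\delta c)\,v.$$
Comparison gives $\|u\|_\infty\lesssim\|w\|_\infty$. Lemma A.2 gives majorants $g_0\ge|u|+|\ell|$ and $g_1\ge|\dot\ell|$ with
$$\|g_0\|_{H^1}\lesssim\|w\|_{H^1},\qquad\|g_1\|_{H^1}\lesssim\|\dot w\|_{H^1}+\lambda^{-1}\|w\|_{H^1}.\tag{5.5}$$
Since $\delta Y=(\ell^-,\ell^+,[u])$, it follows that
$$\|\delta c\|_4+\|\delta Y\|_{L^4(\Gamma)}\lesssim\|w\|_{H^1}.\tag{5.6}$$

The mean of $w$ is orthogonal to $z$, so it is the projection of the mean of $\ell$ onto $z^\perp$. As $\Omega_0$ is connected,
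$$\|w\|_{H^1}^2\lesssim\|\nabla w\|^2+\|[w]\|_\Gamma^2+H.\tag{5.7}$$
Next, $\|\ell^\pm\|_\Gamma^2\lesssim\|\ell\|\,\|\ell\|_{H^1}$ and $\|\nabla\ell\|\lesssim\|\nabla w\|+\beta^{-1}H^{1/2}$. Therefore
$$\|\delta Y\|_\Gamma^2+\|\delta s\|_\Gamma^2\lesssim H/\beta+\beta\|w\|_{H^1}^2.\tag{5.8}$$
The same arguments give (5.7) and (5.8) for the time derivatives, with $Q$ in place of $H$.

*Step 2: the relative entropy.* Direct differentiation gives
$$\dot H=\int_\Omega\delta\dot c\cdot w+\int_\Omega P\cdot(a\ell-\delta c)+\int_\Gamma(\delta f-r)\cdot\delta s.$$
The middle term is at most a multiple of $mH$. For the first term, take $v=w$ in (5.2). By (A1), $\delta G\cdot[w]\ge\gamma|[w]|^2$. The terms containing $I$, $f$ and $r$ are bounded by a multiple of
$$\mathbf 1\,(\|\delta Y\|_\Gamma+\|\delta s\|_\Gamma+\varepsilon)(\|w\|_{H^1}+\|\delta s\|_\Gamma).$$
For small $\beta$, Young's inequality, (5.7) and (5.8) now give
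$$\dot H+\gamma\|w\|_{H^1}^2\lesssim mH+\varepsilon^2.$$
Set $F=\|w\|_{H^1}^2+mH+\varepsilon^2$. Since $\int m\,dt\lesssim1$, Gronwall's inequality yields
$$H(t)+\int_0^tF\lesssim\varepsilon^2\lambda.\tag{5.9}$$
In particular $\|\delta s\|_\Gamma\lesssim\varepsilon$ up to $\tau_1$. After $\tau_1$, $\delta s$ does not change.

*Step 3: the maximum norm.* At a fixed time, read (5.2) as a scalar elliptic equation for each $w_i$, with coefficient $D_ic_i$ and source $-\delta\dot c_i$. Since $\delta s$ is bounded, $\|\delta s\|_{L^4(\Gamma)}\lesssim\varepsilon^{1/2}$. With (5.6), the remaining terms are bounded by a multiple of $(\|w\|_{H^1}+\varepsilon^{1/2})\|v\|_{1,4/3}$. Lemma A.3 gives
$$\|w\|_\infty\lesssim\Theta,\qquad\|g_1\nabla w\|\lesssim\Theta\|g_1\|_{H^1},\tag{5.10}$$
where
$$\Theta=(\|w\|_{H^1}\|\delta\dot c\|)^{1/2}+\|w\|_{H^1}+\varepsilon^{1/2}.$$
By (5.3) and (5.9), $\|\delta\dot c\|^2\lesssim Q+\varepsilon^2/\lambda$. Hence (5.4) implies $\Theta\lesssim\varepsilon_1^{1/4}$.

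*Step 4: the time derivative.* From (5.3),
$$\int_\Omega\delta\ddot c\cdot\dot w+\beta\int_\Gamma\delta\ddot s\cdot\delta\dot s=\dot Q+\sum_i\int_\Omega\Big(\tfrac12c_i\dot\ell_i^3+\tfrac32c_iP_i\dot\ell_i^2+(P_i^2+\dot P_i)\,\delta c_i\,\dot\ell_i\Big).$$
The sum is bounded by a multiple of $\|\dot\ell\|_3^3+mQ+\lambda^{-2}mH$.

Differentiate (5.2) in time and test the two equations with $\dot w$ and $\delta\dot s$. The flux has derivative
$$c\nabla\dot w+\big\{c(\dot\ell+P)\nabla w+\delta\dot c\,\nabla\nu+\delta c\,\nabla\dot\nu\big\}.$$
The squared $L^2$ norm of the braces is bounded by a multiple of $\|g_1\nabla w\|^2+Q+\lambda^{-2}F$. On the membrane,
$$\Big|\partial_t\delta G-\frac{\partial G}{\partial[\mu]}[\dot w]\Big|\lesssim\lambda^{-1}|[w]|,$$
$$|\partial_t\delta I|+|\partial_t\delta f|\lesssim\mathbf 1\big(|\delta\dot Y|+|\delta\dot s|+\beta^{-1}(|\delta Y|+|\delta s|)\big).$$
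By (5.8), the squared $L^2(\Gamma)$ norm of the last expression is bounded by a multiple of $mQ+\beta\|\dot w\|_{H^1}^2+\lambda^{-2}F$. Using (A1), (5.7) and the bounds on $\dot R$ and $\dot r$, we obtain
$$\dot Q+\gamma\|\dot w\|_{H^1}^2\lesssim mQ+\lambda^{-2}F+\|\dot\ell\|_3^3+\|g_1\nabla w\|^2.$$

By (5.5) and (5.10), the last term is absorbed once $\varepsilon_1$ is fixed small enough. For the cubic term, interpolation gives
$$\|\dot\ell\|_3^3\lesssim Q^{3/4}\|g_1\|_{H^1}^{3/2}.$$
Young's inequality leaves a multiple of $Q^3$. By (5.4), $Q^2\le\beta/\lambda^2\le m$. Thus
$$\dot Q+\gamma\|\dot w\|_{H^1}^2\lesssim mQ+\lambda^{-2}F.\tag{5.11}$$

*Step 5: the time weight.* Multiplying (5.11) by $\lambda^2$ produces the extra term $2\lambda Q$. To control it, take $v=\dot w$ in (5.2) itself and use
$$\int_\Omega\delta\dot c\cdot\dot w=\int_\Omega(c\dot\ell+P\delta c)\cdot\dot\ell+B(\dot u,\dot u).$$
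The gating equation and (5.8) give $\lambda\beta\|\delta\dot s\|_\Gamma^2\lesssim F$. Also $\lambda m^2H\lesssim F$. Consequently
$$\lambda Q\lesssim F+\lambda F^{1/2}\|\dot w\|_{H^1}.$$
Together with (5.11), this gives
$$\partial_t(\lambda^2Q)+\gamma\lambda^2\|\dot w\|_{H^1}^2\lesssim m\lambda^2Q+F.$$
Gronwall's inequality and (5.9) yield
$$\lambda^2Q+\int_0^t\lambda^2\|\dot w\|_{H^1}^2\lesssim\varepsilon^2\lambda.$$
Finally, $\partial_t(\lambda\|w\|_{H^1}^2)\le2\|w\|_{H^1}^2+\lambda^2\|\dot w\|_{H^1}^2$. Integrating, we conclude that
$$\|w\|_{H^1}^2+\lambda Q\lesssim\varepsilon^2,\qquad\Theta\lesssim\varepsilon\beta^{-1/4}+\varepsilon^{1/2}.$$
For small $\varepsilon\beta^{-1/4}$, both inequalities in (5.4) therefore hold with a fixed margin. Continuity and the continuation criterion extend the solution to $T_\beta$. With (5.6), (5.9) and (5.10), this proves (5.1).

*Step 6: prepared data exist.* Steps 1–5 apply to (5.2) with any given $R$ and bounded $r$ that obey the stated bounds and $R(z)=0$. On $0\le t\le\beta$, solve (5.2) with $\nu,\bar s$ and the functions $G,I,f$ frozen at time zero. Use the residuals $(t/\beta)R|_{t=0}$ and $(t/\beta)r|_{t=0}$, put $\mathbf 1=1$, and start from zero error.

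The initial time derivatives of the error vanish, so Steps 1–5 apply and give (3.5) at $t=\beta$. At that time the auxiliary equations coincide with the original equations (5.2) at time zero. They therefore assign the same values to $\delta\dot c$ and $\delta\dot s$. The state reached is a prepared datum. ∎

*Proof of Theorem 1.* By Lemma 2, $R$ is negligible and $r=\mathcal O(\sqrt\beta)$. Also $r=0$ after $\tau_1$. The weight $\sqrt\beta+e^{-\gamma d/\beta}$ has $L^2$ norm $O(\beta^{1/2})$ and $L^4$ norm $O(\beta^{1/4})$. Thus Proposition 3 applies with $\varepsilon=\sqrt\beta$. Combining (5.1) with (4.1) and (4.2) gives (3.6) and (3.7). ∎

## 6 Equations in the Outer Layer

### 6.1 3D-Cable Model and Slow Diffusion

Let $c^0>0$ be smooth with $\rho_0+z\cdot c^0=0$, and let $\kappa=\sum_iD_iz_i^2c_i^0$ be the conductivity. Put $\mu^c=\log c^0+z\Phi(x,\tau)$. The **3D-cable model** for $(\Phi,\bar s)$ is
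$$\int_\Omega\big(\kappa\nabla\Phi+\nabla(z\cdot Dc^0)\big)\cdot\nabla v+\int_\Gamma(\partial_\tau q+z\cdot J^c)[v]=0,\qquad\partial_\tau\bar s=f(x,\tau,Y_0,\bar s).\tag{6.1}$$
Here $q$ and $Y_0$ are evaluated at $\mu^c$, and $J^c=G(x,0,[\mu^c])+I(x,\tau,Y_0,\bar s)$.

The **slow model** for $\bar\mu(x,t)$, with $\bar c=C(\bar\mu)$, is the electroneutral model without its capacitive and gated terms:
$$\int_\Omega(\partial_t\bar c\cdot v+\bar W\cdot\nabla v)+\int_\Gamma\bar J\cdot[v]=0,\qquad\bar c(0)=c^0,\tag{6.2}$$
where $\bar W=D\bar c\nabla\bar\mu$ and $\bar J=G(x,t,[\bar\mu])$. Neither problem contains $\beta$.

**Theorem 4.** *Assume (A1), (A2) and one of the following.*

*(a) Problem (6.1) has a smooth solution on $[0,\tau_0]$. Set $T_\beta=\beta\tau_0$ and $\mu^0=\mu^c(t/\beta)$.*

*(b) Problem (6.2) has a smooth solution on $[0,T]$. Problem (6.1) has a smooth solution for all $\tau\ge0$, with $[\Phi]$ and each of its derivatives bounded. Normalize $\Phi$ so that $\Psi=\Phi-\eta(\bar\mu(0))$ has mean zero. Set $T_\beta=T$ and*
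$$\mu^0=\bar\mu(t)+z\Psi(t/\beta).$$

*Then there is a family $\nu=\mu^0+\mathcal O(\sqrt\beta)$ such that $(\nu,\bar s)$ satisfies the hypotheses of Theorem 1. For data prepared relative to it and small $\beta$, the Poisson solution exists on $[0,T_\beta]$ and satisfies (3.7) with $\mu^0$ in place of $\nu$. Moreover,*
$$\sup_{0\le t\le T_\beta}\Big(\|c-C(\mu^0)\|+\big\|[\phi]-q(\mu^0)/\theta\big\|_\Gamma\Big)\lesssim\sqrt\beta.$$

In case (b), $C(\mu^0)=\bar c$. Thus the slow model gives the bulk concentrations on all of $[0,T]$, and the 3D-cable model is the initial layer of the potential. This layer need not be small.

*Proof.* In case (a), put $\bar c=c^0$, $\bar W=0$ and $\bar J=0$. The integral identity in (6.2) then holds in both cases.

*Step 1: decay in case (b).* Test (6.2) at $t=0$ with $zv$, subtract it from (6.1), and take $v=\Psi$. At each point of $\Gamma$, $q$ is a function of $V=\bar V+[\Psi]$ with positive derivative, where $\bar V=[\eta(\bar\mu(0))]$. For $\tau\ge\tau_1$, (A1) gives
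$$\frac d{d\tau}\int_\Gamma\int_0^{[\Psi]}y\,q'(\bar V+y)\,dy\le-\gamma\|[\Psi]\|_\Gamma^2.$$
The double integral is comparable to $\|[\Psi]\|_\Gamma^2$, which therefore decays exponentially. Interpolation with the bounded derivatives shows that every derivative of $[\Psi]$ is $O(e^{-\gamma\tau})$. The same then holds for $\Psi$ by elliptic regularity. Indeed, $\Psi$ solves $\nabla\cdot(\kappa\nabla\Psi)=0$ with jump $[\Psi]$, continuous normal current, an insulated wall and mean zero.

*Step 2: the correctors.* Define
$$W=Dc^0\nabla\mu^c-\bar W(0),\qquad J^*=J^c-\bar J(0),$$
$$k=\int_0^\tau\nabla\cdot W\,d\tau',\qquad p=-\big(W\cdot n+\partial_\tau S(\mu^c)+\varsigma J^*\big)\quad\text{on }\Sigma.$$
Equations (6.1) and (6.2) give
$$\int_\Omega(z\cdot W)\cdot\nabla v+\int_\Gamma(\partial_\tau q+z\cdot J^*)[v]=0.$$
Since $z\cdot S=\varsigma q$, this says that $z\cdot k=z\cdot p=0$. In case (b), $W=Dzc^0\nabla\Psi$, and both $W$ and $p$ decay exponentially with all derivatives. Hence $k$ and its spatial derivatives are $\mathcal O(1)$ in both cases.

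Extend $p$ smoothly to all $\tau\in\mathbb R$, with values in $z^\perp$, so that it vanishes for $\tau\le-1$. In case (a), let it also vanish for large $\tau$. At $x'\in\Sigma$, define
$$\mathsf Dy=Dy-Dzc^0\,\frac{z\cdot Dy}{\kappa},\qquad y\in z^\perp.$$
This operator maps $z^\perp$ to itself and is symmetric for the product $\sum y_iy_i'/c_i^0$. It is positive definite by the Cauchy–Schwarz inequality, because $zc^0\notin z^\perp$. Let $\zeta(x',\xi,\tau)$ solve
$$\partial_\tau\zeta=\mathsf D\partial_\xi^2\zeta\quad(\xi>0),\qquad-\mathsf D\partial_\xi\zeta|_{\xi=0}=p,\qquad\zeta|_{\tau=-1}=0.\tag{6.3}$$
Appendix A.4 shows that, for $\tau\ge0$, $j\le2$ and every $l$,
$$\partial_\xi^j\partial_{x'}^l\zeta=\mathcal O\big((1+\tau)^{-(1+j)/2}e^{-2\xi/\sqrt{1+\tau}}\big).\tag{6.4}$$
Evaluate $\zeta$ at $\xi=d/\sqrt\beta$, so that $\xi/\sqrt{1+\tau}=d/\sqrt\lambda$, and set
$$\nu=\mu^0+\beta k/c^0+\sqrt\beta\,\chi\,\frac{\mathsf D\zeta}{Dc^0(x')}.$$
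The last term is $\mathcal O(\beta\lambda^{-1/2}e^{-2d/\sqrt\lambda})$. Its gradient is $\mathcal O(\beta/\lambda)$. Its second spatial derivatives and its time derivative are $\mathcal O(\beta\lambda^{-3/2})$. Since also $\beta^{-1}e^{-\gamma\tau}\lesssim m$, the family is regular, and $\nu-\mu^0=\mathcal O(\sqrt\beta)$.

*Step 3: the residual.* Where $C=c^0$, the derivative $\partial_\mu C$ annihilates $z$ and maps $y/c^0$ to $y$ for $y\in z^\perp$. In particular, it maps $\mathsf D\zeta/(Dc^0)$ to $\zeta$. We have $C(\mu^0)=\bar c$, with
$$\bar c(x,t)-c^0(x)=\mathcal O(\lambda),\qquad\bar c(x,t)-c^0(x')=\mathcal O(\lambda+d).$$
Taylor's formula now gives
$$\begin{aligned}
C(\nu)&=\bar c+\beta k+\sqrt\beta\chi\zeta+\mathcal O(\beta\lambda+\beta e^{-d/\sqrt\lambda}),\\
DC(\nu)\nabla\nu&=\bar W+W+\chi\mathsf D\partial_\xi\zeta\,\nabla d+\mathcal O(\sqrt\beta),\\
J_0&=\bar J+J^*+\mathcal O(\sqrt\beta),\\
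\beta\partial_tS(\nu)&=\partial_\tau S(\mu^c)+\mathcal O(\sqrt\beta).
\end{aligned}$$
In case (b), we used that terms containing both a slow increment and a factor of $\Psi$ or $\nabla\Psi$ are $\mathcal O(\lambda e^{-\gamma\tau})=\mathcal O(\beta)$. We also used $\nu-\mu^c=\mathcal O(\sqrt\beta)$ for $\tau\le\tau_1$. This last fact gives $r_0=\mathcal O(\sqrt\beta)$ as well.

Insert these expansions in (3.3). All remainders are negligible; for the time derivative of the first one, use (3.4). The barred terms cancel by (6.2). Integration by parts gives
$$\int_\Omega(\partial_\tau k\cdot v+W\cdot\nabla v)=\int_\Sigma(W\cdot n)\cdot v.$$
By (6.3), it also gives
$$\int_\Omega\chi\big(\beta^{-1/2}\partial_\tau\zeta\cdot v+\mathsf D\partial_\xi\zeta\cdot\partial_dv\big)=\int_\Sigma p\cdot v-\int_\Omega\frac{\partial_d(\chi\mathfrak j)}{\mathfrak j}\,\mathsf D\partial_\xi\zeta\cdot v.$$
The last density is $\mathcal O(\beta\lambda^{-1}e^{-d/\sqrt\lambda})$, hence negligible. The surface terms cancel by the definition of $p$. Thus $R_0$ is negligible, and Theorem 1 gives the estimates. ∎

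The nonlinear law (3.1) is needed when $\theta$ is fixed. Take a spherical cell, piecewise constant $c^0$ and a constant current $z\cdot J=j\ne0$. Then (6.1) gives $q(V(\tau))=q(V(0))-j\tau$. The analytic function $q$ is not affine on any interval, since $q'(0)<\theta$ while $q/V\to\theta$ as $V\to\infty$. By Theorem 4(a), the limiting jump of the bulk potential is therefore not affine in $\tau$, as a linear capacitor would predict.

### 6.2 Direct Derivation of the Standard Cable Model

Let $\omega^-\Subset\omega_0\subset\mathbb R^2$ be smooth bounded domains, with $\omega^-$ and $\omega^+=\omega_0\setminus\overline{\omega^-}$ connected. Consider the Poisson model in the periodic cylinder $\mathbb T\times\alpha\omega_0$, with membrane flux $\alpha J$ and intrinsic capacitance $\alpha\theta$. This is the scaling of the cable equation in [1], with $\theta^*/\alpha$ fixed. Rescaling the cross section gives exactly (2.1)–(2.3) in the second geometry of Section 5. Norms refer to the rescaled cylinder, and $x\in\mathbb T$ now denotes the axial coordinate.

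Let $\rho_0$ and $c^0>0$ be constant on each side, with $\rho_0+z\cdot c^0=0$. Put $A^\pm=\kappa^\pm|\omega^\pm|$ and $1/A=1/A^-+1/A^+$. The **cable model** for $V(x,\tau)$ and $\bar s$ is
$$A\,\partial_x^2V=\int_{\partial\omega^-}(\theta\,\partial_\tau V+z\cdot J^c),\qquad\partial_\tau\bar s=f.\tag{6.5}$$
Here $J^c$ and $f$ are evaluated at $Y=(\log c^{0,-},\log c^{0,+},V)$ and $\bar s$, with $t=0$ in $G$. The channels and gates may vary around the circumference. Put $\Phi^-=AV/A^-$ and $\Phi^+=-AV/A^+$.

**Theorem 5.** *Assume (A1) and (A2), and let $(V,\bar s)$ be a smooth solution of (6.5) on $[0,\tau_0]$. Suppose that $\beta\le\alpha$ and that $\alpha\beta^{-1/4}$ is sufficiently small. Then there are data prepared to accuracy $\alpha$ relative to $(\nu,\bar s)$, with $\nu$ given by (6.7) below. For all such data, with the smallness depending on their constants, the Poisson solution exists for $0\le\tau\le\tau_0$ and satisfies*
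$$\|[\phi]-V\|_\Gamma+\|s-\bar s\|_\Gamma\lesssim\alpha,\qquad\|\phi-\Phi\|_\infty+\|c-c^0\|_\infty\lesssim\alpha\beta^{-1/4}+\alpha^{1/2}.$$
*The constants are independent of $\alpha$ and $\beta$.*

*Proof.* In this proof $\mathcal O$ also controls all derivatives in $x$. On each side, let $\omega$ be the cross section, let $\varsigma=\pm1$ be the sign of its membrane face, and let $\langle\cdot\rangle$ be the mean over $\omega$. The function $d$ depends only on $y$. Define $k(x,\tau)$ on each side by
$$\partial_\tau k=Dzc^0\partial_x^2\Phi-\frac\varsigma{|\omega|}\int_{\partial\omega^-}J^c,\qquad|\omega|\,z\cdot k=\varsigma\theta|\partial\omega^-|\,V.\tag{6.6}$$
We choose a smooth initial value satisfying the second relation; it then persists by (6.5). Set
$$\nu=\log c^0+z\Phi+\beta k/c^0.\tag{6.7}$$
This satisfies the pointwise hypotheses of Proposition 3. By translation invariance and the bounds on $\mathcal P_\beta$, we have $\psi=\mathcal O(1)$.

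Write $\psi=\Phi+g$, so that $a=c^0\exp(\beta k/c^0-zg)$. With $n$ the outward normal in the $y$ plane, (2.2) reads
$$-\beta^2\partial_x^2g-\frac{\beta^2}{\alpha^2}\Delta_yg+bg=\mathcal O(\beta),\qquad\frac{\beta^2}{\alpha^2}\partial_ng+\varsigma\beta\theta[g]=-\varsigma\beta\theta V,$$
where $b=\mathcal O(1)$ and $b\ge b_0>0$. Take
$$h=\alpha e^{-\gamma\alpha d/\beta}+\beta.$$
Then $[h]=0$ and $(\beta/\alpha)^2\partial_nh=\gamma\beta$. Since $\beta\le\alpha$, also $(\beta/\alpha)^2|\Delta_yh|\le b_0h/2$ for small $\gamma$. Comparison and induction, as in Lemma 2, give $g=\mathcal O(h)$. Hence $a-c^0=\mathcal O(h)=\mathcal O(\alpha)$.

We need a better estimate for the means. Since $\langle h^2\rangle\lesssim\alpha\beta$,
$$\langle a\rangle=c^0+\beta k-zc^0\langle g\rangle+\mathcal O(\alpha\beta).$$
Integrating the Poisson equation over $\omega$ and using (6.6) gives
$$z\cdot\langle a-c^0\rangle=\frac{\varsigma\beta\theta}{|\omega|}\int_{\partial\omega^-}[\psi]-\beta^2\partial_x^2\langle\psi\rangle=\beta z\cdot k+\mathcal O(\alpha\beta).$$
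Comparing the two identities, we find $\langle g\rangle=\mathcal O(\alpha\beta)$. Therefore $\langle\dot a\rangle=\partial_\tau k+\mathcal O(\alpha)$.

As $\nu$ does not depend on $y$ on either side,
$$R(v)=\int_\Omega(\dot a\cdot v+Da\,\partial_x\nu\cdot\partial_xv)+\int_\Gamma J\cdot[v].$$
Here $a\,\partial_x\nu=zc^0\partial_x\Phi+\mathcal O(\alpha)$, $J=J^c+\mathcal O(\alpha)$ and $\dot a=\mathcal O(h/\beta)$. By (3.4) and Poincaré's inequality on each cross section,
$$\int_\Omega\frac h\beta\,|v-\langle v\rangle|+\int_\Sigma|v-\langle v\rangle|\lesssim\int_\Omega|\nabla_yv|\le\alpha\|v\|_{1,1}.$$
Up to an error $\mathcal O(\alpha)\|v\|_{1,1}$, the residual is therefore
$$\int_\Omega\big(\partial_\tau k\cdot\langle v\rangle+Dzc^0\partial_x\Phi\cdot\partial_x\langle v\rangle\big)+\int_\Gamma J^c\cdot[\langle v\rangle].$$
This vanishes by (6.6). Also $r=\mathcal O(\alpha)$, and $r=0$ after $\tau_1$. Since $\beta^{3/4}\le\alpha\beta^{-1/4}$, $\beta$ is small too. Proposition 3 with $\varepsilon=\alpha$, together with $g=\mathcal O(\alpha)$, completes the proof. ∎

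## 7 Conclusion

For prepared data and smooth reduced solutions, the electroneutral, 3D-cable and cable descriptions of [1] all come with error bounds. The electroneutral description remains valid for a time $1/\beta$ times longer than the one treated there, provided the membrane becomes passive. At fixed capacitance, the correct charge–voltage law is (3.1). The cable equation needs no separation between the Debye layer, the diffusion layer and the radius.

Several questions remain. We have assumed the smoothness of the reduced solutions, and we have not proved well-posedness of the capacitive system (3.3) or of its relaxed version. We do not treat unprepared data or sustained firing over times of order one. The joint limit in the range $\beta^{1/4}\lesssim\alpha\ll1$ is also not covered.

## Appendix

### A.1 Local solutions

Fix $\alpha$ and $\beta$. Equation (2.2), with the mean charge subtracted, defines $\phi$ modulo constants as a bounded affine function of $c$ from $L^4$ to $W^{2,4}\subset C^1$. The Neumann Laplacian generates an analytic semigroup on $X=(W^{1,4/3})^*$ with domain $W^{1,4}$. Its fractional power spaces of order greater than $7/8$ embed in the continuous functions.

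The drift, the membrane flux and $f$ define a smooth map from continuous $(c,s)$ with $c>0$ into $X\times C(\Gamma)$. This map is bounded when $\log c$ and $s$ are bounded. The system is thus a semilinear equation with a sectorial linear part and a smooth nonlinearity on a fractional power space of order less than one. By [15, Chapter 3], it has a unique maximal solution, smooth in time for $t>0$. The solution continues while $\log c$ and $s$ are bounded. For data in $W^{1,4}$, it is continuous in that space up to $t=0$. Testing (2.1) with $z$ shows that the total charge stays zero. All this holds also with the forcing of Step 6 in Proposition 3.

We also used continuity of $Q$ at $t=0$ when $\dot c(0)\in L^2$. The $L^2$ energy estimate for $(c(t)-c(0),s(t)-s(0))$ shows that this difference is $O(t)$. The same estimate for time translates then bounds the difference quotients of $c$ in $L^\infty_tL^2\cap L^2_tH^1$. In both estimates, the membrane terms are absorbed using $\|v^\pm\|_\Gamma^2\lesssim\|v\|\|v\|_{H^1}$. Hence $\dot c\in L^2_tH^1$ and $\ddot c\in L^2_t(H^1)^*$. It follows that $\dot c$ is continuous in $L^2$ up to $t=0$.

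### A.2 A majorant without boundary layers

**Lemma A.2.** *Let $B(u,v)+\int buv=\int Fv$ for all $v$, with $b$ bounded and $b\ge b_0>0$. Suppose $|F|\le F_1\in H^1(\Omega)$. Then $|u|\le g$ for some $g$ with $\|g\|_{H^1}\lesssim\|F_1\|_{H^1}$, uniformly in $\alpha$ and $\beta$.*

*Proof.* Extend $F_1$ from each compartment to the whole domain and add the absolute values of the extensions. This gives $F_2\ge F_1$ with $[F_2]=0$ and $\|F_2\|_{H^1}\lesssim\|F_1\|_{H^1}$. In the cylinder, extend in $y$ only, by an operator that is bounded on $L^2$ and $H^1$ and preserves constants. By Poincaré's inequality, the bound is then uniform in $\alpha$.

Let $g$ solve $B(g,v)+b_0\int gv=\int F_2v$. Comparison gives $|u|\le g$, and $v=g$ gives $b_0\|g\|\le\|F_2\|$. The choice $v=b_0g-F_2$ gives $b_0B(g,g)\le B(g,F_2)$. Therefore
$$b_0^2\beta^2\|\nabla g\|^2\le B(F_2,F_2)=\beta^2\|\nabla F_2\|^2.\qquad∎$$

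### A.3 An elliptic estimate

The proof combines Stampacchia's truncation [16] with a test function familiar from elliptic equations with quadratic gradient growth [17].

**Lemma A.3.** *Let $b$ be measurable and bounded above and below by positive constants. Suppose that the scalar function $w\in H^1\cap L^\infty$ satisfies*
$$\Big|\int_\Omega b\nabla w\cdot\nabla v\Big|\le\int_\Omega|F||v|+L\|v\|_{1,4/3}\qquad\text{for all }v\in H^1.$$
*Put $\Theta=(\|w\|_{H^1}\|F\|)^{1/2}+\|w\|_{H^1}+L$. Then $\|w\|_\infty\lesssim\Theta$, and $\|g\nabla w\|\lesssim\Theta\|g\|_{H^1}$ for every $g\in H^1$.*

*Proof.* We may assume $w\ne0$. Let $M(k)=|\{w>k\}|$. For $k\ge\Theta$, test with $v=(w-k)_+$. Hölder's and Sobolev's inequalities give
$$\|v\|_{H^1}\lesssim\|F\|M(k)^{1/3}+(L+\|w\|_4)M(k)^{1/4}.$$
Hence, for $k'>k\ge\Theta$,
$$M(k')\le\Big(\frac K{k'-k}\Big)^6M(k)^{3/2},\qquad K\lesssim\|F\|M(\Theta)^{1/12}+\Theta.$$
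Stampacchia's lemma [16, Chapter II, Appendix B] says that this inequality forces $M(k)=0$ at $k=\Theta+8KM(\Theta)^{1/12}$. Since $M(\Theta)^{1/6}\le\|w\|_6/\Theta$,
$$\sup w\lesssim\Theta+\|F\|\|w\|_{H^1}/\Theta\lesssim\Theta.$$
The same holds for $-w$.

For the second claim we may assume that $g\ge0$ is bounded and $\|g\|_{H^1}=1$. Let $g_k=(g-k)_+$ with $k>0$, and test with $v=g_k^2w$. We have
$$\|v\|_{1,4/3}\lesssim\|g_k\nabla w\|+\Theta,\qquad\|g_k\|_4^2\le k^{-1}\|g\|_6^3\lesssim k^{-1}.$$
Young's inequality gives $\|g_k\nabla w\|^2\lesssim\Theta^2+\Theta\|F\|/k$. Thus
$$\|g\nabla w\|^2\lesssim k^2\|w\|_{H^1}^2+\Theta^2+\Theta\|F\|/k.$$
Choose $k=\Theta/\|w\|_{H^1}$. ∎

### A.4 The diffusion layer

The solution of (6.3) is
$$\zeta=\int_0^{1+\tau}\mathcal K(\xi,\sigma)\,p(\tau-\sigma)\,d\sigma,\qquad\mathcal K=(\pi\sigma\mathsf D)^{-1/2}\exp\big(-\xi^2\mathsf D^{-1}/(4\sigma)\big).$$
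The spectrum of $\mathsf D(x')$ lies in a compact subset of $(0,\infty)$. Hence $\mathcal K$ and its derivatives in $x'$ satisfy the usual Gaussian bounds. Split the integral with a smooth cutoff in $\sigma/(1+\tau)$.

On the part where $\sigma\ge(1+\tau)/4$, use $\tau-\sigma$ as the variable of integration. All time derivatives then fall on the kernel and the cutoff. Since $p$ is integrable in time and $\sigma$ is comparable to $1+\tau$, this part satisfies (6.4).

On the part where $\sigma\le(1+\tau)/2$, let the time derivatives fall on $p$ and the cutoff. There $p$ and all its derivatives are $O(e^{-\gamma\tau})$. For $j=0,1$,
$$\int_0^{1+\tau}|\partial_\xi^j\partial_{x'}^l\mathcal K|\,d\sigma\lesssim(1+\tau)^{(1-j)/2}e^{-2\xi/\sqrt{1+\tau}}.$$
This proves (6.4) for $j=0,1$. The case $j=2$ follows from $\partial_\xi^2\zeta=\mathsf D^{-1}\partial_\tau\zeta$.
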